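# Optimal Brownian Summaries for Strong Stochastic Flow Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong stochastic flow map receives a finite summary of the Brownian path and must reproduce the solution driven by that path. We determine how accurate the best summary can be, among all encoders, linear or not. We consider one unit of signal-to-noise time of the reverse diffusion, for data in the ball of radius $\sqrt d$ in $\mathbb R^d$ with a 1-Lipschitz denoiser. The encoder has $n$ bits and sees neither the data law nor the initial state. For $d\le n\le cd^2$, the optimal worst-case error per coordinate is of order $(d/n)^{3/2}$, and quantized Legendre coefficients attain it. For $n\ge Cd^2$, it is
$$\exp\Big(-\Theta\Big(\frac{(\log n)^{2+1/d}}{\log(2+d/\log\log n)}\Big)\Big).$$
All constants are absolute. In fixed dimension, nonlinear summaries therefore beat every power of $n$, but none converges exponentially. The first lower bound persists for one suitably chosen data law, even if the encoder is built for it. Finally, for finitely supported, full-dimensional data with no three atoms on an edge of their convex hull, a single flow map almost surely determines the entire Brownian path.

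## 1 Introduction

Strong stochastic flow maps learn the solution of a diffusion model as a function of the initial state and the driving noise (McCallum et al., 2026; Pan et al., 2026). A network cannot read a whole Brownian path, so every such method begins by summarizing it. McCallum et al. use three Legendre coefficients per coordinate, Pan et al. use five or ten Karhunen–Loève coefficients, and Ge et al. (2025) use partial signatures.

These summaries are all linear in the path. Rough path theory suggests that nonlinear ones should be much better, and one could also learn the summary. Comparing these options requires lower bounds that hold for every encoder. We prove such bounds and match them.

- We show that below $cd^2$ bits, no encoder improves on the worst-case error of Legendre coefficients by more than a constant factor. Their error is $O(N^{-3/2})$ per coordinate for $N$ coefficients, with a dimension-free constant.
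- We find the optimal error for every budget above $Cd^2$ bits, up to absolute constants in the exponent.
- We show that in fixed dimension the optimum is attained by a multi-index signature, which has exact Chen relations.
- We prove that, for a broad class of finite datasets, no information about the path can be discarded without changing the flow map.

The first two results concern the class of Definition 3.1 and are summarized in Table 1.

| Budget | Optimal error | Attained by |
|---|---|---|
| $d\le n\le cd^2$ | $\Theta((d/n)^{3/2})$ | Legendre coefficients |
| $n\ge Cd^2$, $\log\log n\le\sqrt d$ | $\exp(-\Theta(\log^2 n/\log 2d))$ | Piecewise signatures (Legendre if $n$ is polynomial in $d$) |
| $d$ fixed, $n\to\infty$ | $\exp(-\Theta((\log n)^{2+1/d}))$ | Piecewise multi-index signatures |

*Table 1: Optimal summaries. In the last two rows, optimality is up to constants in the exponent.*

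## 2 Background and related work

**Diffusion models.** For a data law $\mu$ with bounded support, let
$$\mu_{t,y}(dx)\propto e^{\langle y,x\rangle-t|x|^2/2}\mu(dx).$$
The denoiser $b_\mu(t,y)$ is the mean of $\mu_{t,y}$, and $\nabla b_\mu=\operatorname{Cov}(\mu_{t,y})$. With the signal-to-noise ratio as time, and after a deterministic rescaling, the reverse diffusion is
$$dY_t=b_\mu(t,Y_t)\,dt+dW_t. \tag{1}$$
This is stochastic localization (Eldan, 2013; Montanari, 2023). We write $\Psi^\mu(y,W)=Y_1$ when $Y_0=y$. Any other unit interval reduces to this one by tilting $\mu$.

**Strong approximation.** Order $3/2$ is classical for smooth additive-noise equations (Kloeden and Platen, 1992). The Legendre expansion is due to Foster et al. (2020) and Habermann (2021). Lower bounds in the tradition of Clark and Cameron (1980) restrict the algorithm to evaluations or linear functionals of $W$; see Hofmann et al. (2002) and Ellinger et al. (2025). Functional quantization allows arbitrary encoders, but codes one given process (Luschgy and Pagès, 2002). Here one message must serve a whole family of equations and initial states.

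**Signatures and multi-indices.** The closest work on storage is by Ferrucci et al. (2026), who optimize the number of intervals and the truncation level of signature representations, including for Brownian motion. Indexing expansions by monomials in the derivatives of the vector field is the idea behind multi-index rough paths (Linares, 2023; Bellingeri et al., 2025). Subexponential growth of Lie algebras of vector fields goes back to Kirillov, Kontsevich and Molev (1990). We adapt these ideas to the cumulants of the data. To our knowledge, the matching lower bounds for arbitrary encoders are new.

## 3 Optimal Brownian summaries

Throughout, $c,C>0$ are absolute constants that may change from line to line.

### 3.1 The optimal error

**Definition 3.1 (Summary error).** Let $\mathcal P_d$ be the set of laws supported in $\{|x|\le\sqrt d\}$ with $\operatorname{Cov}(\mu_{t,y})\preceq I$ for all $t\in[0,1]$ and $y\in\mathbb R^d$. An *$n$-bit encoder* is a measurable function $M$ of $W_{[0,1]}$ with at most $2^n$ values. Set
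$$\mathcal E_d(n)=\inf_M\ \sup_{\mu\in\mathcal P_d,\ y}\Big(\tfrac1d\,\mathbb E\big|\Psi^\mu(y,W)-\mathbb E[\Psi^\mu(y,W)\mid M]\big|^2\Big)^{1/2}.$$

The class contains every law on the unit ball and every rotation of a product law on $[-1,1]^d$. The conditional mean is the best possible decoder, so lower bounds on $\mathcal E_d$ apply to every network.

**Theorem 3.2 (Optimal error).**

(a) For $n\ge d$, quantized Legendre coefficients give $\mathcal E_d(n)\le C(d/n)^{3/2}$. For $d\le n\le cd^2$, we also have $\mathcal E_d(n)\ge c(d/n)^{3/2}$.

(b) For every $d\ge1$ and $n\ge Cd^2$,
$$c\,\Lambda\le\log\frac1{\mathcal E_d(n)}\le C\Lambda,\qquad \Lambda=\frac{(\log n)^{2+1/d}}{\log(2+d/\log\log n)}.$$

The lower bounds have different sources. For (a), averaging the decoder over rotations of the data recovers a matrix comparable to $\int W_uW_u^\top du$. Approximating this matrix forces the encoder to locate its leading eigenvectors, at a cost of order $d$ bits each. For (b), varying the data recovers $n$ algebraically independent polynomials of the path. An integrality argument shows that their joint law cannot concentrate near $2^n$ points.

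### 3.2 Constructing the nonlinear summary

Let $\nu$ be the law of a bounded $X$, and let $w$ be a continuous path on $[0,h]$ with $w_0=0$. Consider
$$u_t=w_t+\int_0^t\lambda\, b_\nu(\lambda^2r,\lambda u_r)\,dr,\qquad u_h=\sum_{j\ge0}\lambda^jT_j(\nu;h,w). \tag{2}$$
For real $\lambda$, this is (1) for the data $\lambda X$, started at the origin. Give the cumulant $\kappa_\alpha$ of $\nu$ the weight $|\alpha|$. Let $p(k)$ be the number of monomials $\kappa^\beta$ of weight at most $k$, including the constant.

**Proposition 3.3 (Multi-index signature).** There are continuous polynomial functionals $Z_\beta(h,w)\in\mathbb R^d$, not depending on $\nu$, such that $T_j=\sum_\beta\kappa^\beta Z_\beta$, summed over monomials of weight $j$. For a concatenation, the $Z_\beta$ of weight at most $k$ are polynomials in the two durations and the corresponding functionals of the two pieces.

The encoder for large budgets quantizes these functionals on about $n^{1/4}$ subintervals. In fixed dimension, $\log p(k)$ is of order $k^{d/(d+1)}$, whereas the signature has exponentially many coordinates. This is the source of the exponent $2+1/d$.

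### 3.3 A single diffusion model

Training the encoder on the data does not in general remove the barrier in (a).

**Corollary 3.4 (Tailored encoders).** For each $d$ there is a finitely supported law on $\mathbb R^{d+1}$ with the following property. Run (1) on $[1,2]$ from its true marginal at time 1. Every $n$-bit encoder of the noise on this interval, with $d\le n\le cd^2$, has root mean square error at least $c(d/n)^{3/2}$ per coordinate, averaged over the initial state.

The extra coordinate is a widely spaced class label, so the law is not claimed to belong to $\mathcal P_{d+1}$. Our last result concerns exact summaries.

**Theorem 3.5 (No lossless compression).** Let $\mu$ have finite support that affinely spans $\mathbb R^d$. Suppose each edge of its convex hull contains only two atoms. Then $W_{[0,1]}$ is almost surely a measurable function of the map $y\mapsto\Psi^\mu(y,W)$.

This covers every full-dimensional law on $\{0,1\}^d$. The proof identifies the flow for two-point data with a Schramm–Loewner evolution.

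## 4 Conclusion

For the class $\mathcal P_d$, the Legendre coefficients chosen by McCallum et al. are optimal among all summaries as long as the number of bits per coordinate is below a constant multiple of the dimension. At much larger budgets, nonlinear summaries are better than any power law, and Theorem 3.2 gives the limit of that improvement.

## A Proofs

For matrices, $|\cdot|$ is the Hilbert–Schmidt norm. Eigenvalues $\lambda_i$ and singular values $s_i$ are listed in decreasing order.

### A.1 Upper bound in Theorem 3.2(a)

Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$. The vectors $\xi_j=\int\phi_j\,dW$ are independent standard Gaussians. Put $A_u=\nabla b_\mu(u,Y_u)$ and $J_u=\partial Y_1/\partial Y_u$. Then
$$J'=-JA,\qquad \|J_u\|_{\rm op}\le e,\qquad \partial\Psi^\mu/\partial\xi_j=\int_0^1J_u\phi_j(u)\,du.$$
Write $a_j=\mathbb E|\partial\Psi^\mu/\partial\xi_j|^2$. We first show that
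$$\sum_{j\ge N}a_j\le Cd\,(N+1)^{-3}\qquad(N\ge0). \tag{3}$$
The case $N=0$ is Parseval's identity together with the bound on $J$.

Posterior expectations are martingales, and $d\,b_\mu(u,Y_u)=A_u\,dW_u$. Hence $Q_u=A_u-A_0+\int_0^uA_r^2\,dr$ is a martingale, with $|Q_1|\le2\sqrt d$. Keep $A$ and $Q$ constant after time 1, and extend $J$ by its differential equation. Orthogonality of martingale increments gives
$$\int_0^\infty\mathbb E|Q_{u+a}-Q_u|^2du\le4da.$$
Use the norm $\|f\|^2=\mathbb E\int_0^1|f_u|^2du$. For $a\le1$, the increments of $A$ and $J'$ at lag $a$, and their translates, have norm at most $C\sqrt{da}$. The second differences of $J$ therefore satisfy $\|\Delta_a^2J\|\le C\sqrt d\,a^{3/2}$.

For $h\le1$, define
$$f_u=h^{-2}\int_0^h\!\!\int_0^h\big(2J_{u+(r+s)/2}-J_{u+r+s}\big)\,dr\,ds.$$
Then $\|J-f\|\le C\sqrt d\,h^{3/2}$ and $\|f'\|\le C\sqrt d$. Also $f''=h^{-2}(8\Delta_{h/2}^2J-\Delta_h^2J)$ has norm at most $C\sqrt{d/h}$. The operator $f\mapsto(u(1-u)f')'$ is symmetric with eigenfunctions $\phi_j$ and eigenvalues $-j(j+1)$. The Legendre tail of $f$ from index $N$ thus has squared norm at most $CdN^{-4}/h$. Taking $h=1/N$ proves (3).

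Now quantize each coordinate of $\xi_j$, $j<N$, into intervals of length $\delta_j=((j+1)/N)^2$. A Gaussian restricted to such an interval is log-concave, so its Poincaré constant is at most $\delta_j^2$. By tensorization and summation by parts in (3), the expected conditional variance given all the intervals is at most
$$\sum_{j<N}\delta_j^2a_j+\sum_{j\ge N}a_j\le CdN^{-3}.$$

Each cell in $\mathbb R^{dN}$ has volume $(N!/N^N)^{2d}\ge e^{-2dN}$ and diameter at most $\sqrt{dN}$. At most $C^{dN}$ cells meet the ball of radius $4\sqrt{dN}$. Transmit the cell if it is one of these, and a flag otherwise. The flag has probability at most $e^{-dN}$, and in that case we output $y$. Since $|\Psi^\mu-y|\le\sqrt d+|W_1|$, this adds at most $Cde^{-dN/2}$ to the squared error.

We have used $CdN$ bits for error $CN^{-3/2}$ per coordinate. For smaller budgets, $\mathcal E_d\le2$ suffices. ∎

### A.2 Lower bound in Theorem 3.2(a)

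Let $\xi\in\{0,1\}^d$ have independent coordinates with log-odds $-a$, where $a$ is a large absolute constant chosen below. For orthogonal $O$, the law $\mu_O$ of $O\xi$ belongs to $\mathcal P_d$. Take $O$ Haar distributed and start at $Oy$, where $y=\xi+G-\frac12\mathbf 1$ and $G$ is standard Gaussian. All of these are independent of $W$.

Fix an $n$-bit encoder $M$. Let $\varepsilon^2$ be its squared error per coordinate, averaged over $(O,y)$. It suffices to prove $\varepsilon\ge c(d/n)^{3/2}$.

**Step 1: recovering a matrix.** Let $F(y_1,w)$ be the scalar flow with drift $\psi(Y_u-a-u/2)$, where $\psi$ is the logistic function. If $\theta_i$ is the $i$th column of $O$, then
$$\langle\theta_i,\Psi^{\mu_O}(Oy,W)\rangle=F(y_i,\langle\theta_i,W\rangle).$$
Set $\varphi(\theta)=\mathbb E_{y_1}F(y_1,\langle\theta,W\rangle)$. By Jensen's inequality, some function $g$ satisfies $\mathbb E|\varphi(\theta)-g(M,\theta)|^2\le\varepsilon^2$ for $\theta$ uniform on the sphere.

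Let $\varrho$ be the probability law on the unit ball with density proportional to $1-|\theta|^2$. Put $H=d^{-1}\int\nabla^2\varphi\,d\varrho$. Two integrations by parts give
$$H-\tfrac{\operatorname{tr}H}{d}I=(d+2)\,\mathbb E_\theta\big[\varphi(\theta)(\theta\theta^\top-I/d)\big].$$
Define $\widehat H(M)$ by the right side with $g$ in place of $\varphi$, and put $\widetilde H=\widehat H+(\operatorname{tr}H/d)I$. For traceless symmetric $B$, we have $\mathbb E(\theta^\top B\theta)^2=2|B|^2/(d(d+2))$. By duality, $\mathbb E|H-\widetilde H|^2\le6\varepsilon^2$. Thus, with probability at least $0.99$,
$$|H-\widetilde H|\le25\varepsilon. \tag{4}$$

**Step 2: positivity.** The second derivative of $F$ in a path direction $v$ is
$$D^2F[v,v]=\int_0^1J_u\,\psi''(Y_u-a-u/2)\,\eta_u^2\,du,\qquad \eta_u=v_u+\int_0^u\psi'(Y_r-a-r/2)\,\eta_r\,dr.$$
Since $0\le\psi'\le1/4$, we have $1\le J_u\le e^{1/4}$ and $\frac45\|v\|_2\le\|\eta\|_2\le\frac43\|v\|_2$. In particular, $|D^2F[v,v]|\le C\|v\|_2^2$.

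Let $R=|y_1|+\|w\|_\infty$, so that $|Y_u|\le R+1$. We have $\psi''(z)>0$ for $z<0$, and $\psi''(z)\ge ce^z$ for $z\le-1$. For any $r_0\le a-3$, it follows that
$$D^2F[v,v]\ge\big(ce^{-a-r_0}\mathbf 1_{R\le r_0}-C\mathbf 1_{R>a-2}\big)\|v\|_2^2.$$

Take $w=\langle\theta,W\rangle$ with $\theta\sim\varrho$. Then $\mathbb P(R>r)\le Ce^{-r^2/C}$, uniformly in $a$ and $d$. Fix a large $r_0$. By Markov's inequality, for a set of $W$ of probability at least $0.98$,
$$\mathbb P(R>r_0\mid W)\le\tfrac12,\qquad\mathbb P(R>a-2\mid W)\le Ce^{-(a-2)^2/C}.$$
Now fix $a$ large enough that the positive term dominates. On this set,
$$c\Sigma\preceq H\preceq C\Sigma,\qquad \Sigma=\frac1d\int_0^1W_uW_u^\top du=\frac1d\sum_{i\ge1}\frac{g_ig_i^\top}{\pi^2(i-\frac12)^2}. \tag{5}$$
The last expression is the Karhunen–Loève expansion, with independent standard Gaussian vectors $g_i$.

**Step 3: counting eigenvectors.** Let $L=\lceil400n/d\rceil$ and $j=C_1L$, for a large integer $C_1$. For $n\le cd^2$, we have $3j\le d/2$ and $2L\le d/8$. Let $\Pi$ project onto the orthogonal complement of the top $3j$ eigenvectors of $\widehat H$. It depends only on $M$, and these are also the top eigenvectors of $\widetilde H$.

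The terms $i>j$ in (5) have expected trace at most $1/j$. Hence $\lambda_{2j}(\Sigma)\le100/j^2$ with probability at least $0.99$. By (4), (5) and Weyl's inequalities,
$$\lambda_{3j+1}(\widetilde H)\le\frac C{j^2}+\frac{25\varepsilon}{\sqrt j},\qquad \lambda_L(\Pi H\Pi)\le\frac C{j^2}+\frac{50\varepsilon}{\sqrt L}. \tag{6}$$

Put $\Gamma=(g_1,\dots,g_{2L})$. For a fixed projection $\Pi$ of rank at least $d/2$, the standard estimate for Gaussian matrices gives
$$\mathbb Es_{2L}(\Pi\Gamma)\ge\sqrt{d/2}-\sqrt{2L}\ge\sqrt{d/8}.$$
The distance from $\Pi\Gamma$ to the matrices of rank at most $L$ is a 1-Lipschitz function of $\Gamma$. It lies between $\sqrt L\,s_{2L}$ and $\sqrt L\,s_L$. Gaussian concentration therefore gives
$$\mathbb P\big(s_L(\Pi\Gamma)^2<d/32\big)\le e^{-Ld/64}.$$
There are at most $2^n$ possible projections, and $2^ne^{-Ld/64}<0.01$. So with positive probability all the preceding events hold, and (5) gives $\lambda_L(\Pi H\Pi)\ge cL^{-2}$. For $C_1$ large, (6) now forces $\varepsilon\ge cL^{-3/2}$. ∎

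### A.3 Proof of Corollary 3.4

Take a fine net $O_1,\dots,O_K$ of the orthogonal group. Let $I$ be the index of the point nearest to $O$. The data is $(O_I\xi,\Delta I)$, and the state at time 1 is $(O_I(\xi+G),\Delta I+G')$, with $G'$ an independent Gaussian.

As $\Delta\to\infty$, the posterior weight of the label $I$ at time 1 tends to one in probability. It is a bounded martingale, so by Doob's inequality it stays near one on $[1,2]$. The first $d$ drift coordinates differ from $b_{\mu_{O_I}}$ by at most $2\sqrt d$ times the remaining weight. By Grönwall's inequality, the first $d$ solution coordinates converge in $L^2$ to the flow for $\mu_{O_I}$.

Refining the net makes this flow arbitrarily close in $L^2$ to the flow for $\mu_O$ on $[1,2]$ from $O(\xi+G)$. The latter equals $\Psi^{\mu_O}(Oy,W)+\frac12O\mathbf 1$, where $W$ denotes the noise increments. Choose the net and $\Delta$ so that the total discrepancy is a small multiple of $d^{-3/2}$.

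The initial state is a function of $(O,y,G')$. After conditioning on $G'$ and the last noise coordinate, any encoder and decoder for this law are admissible in Section A.2. The bound follows. ∎

### A.4 The Taylor expansion

**Proof of Proposition 3.3.** The function $K(t,y)=\log\int e^{\langle y,x\rangle-t|x|^2/2}\,d\nu$ satisfies
$$b_\nu=\nabla K,\qquad\partial_tK=-\tfrac12(\Delta K+|\nabla K|^2),\qquad\partial^\alpha K(0,0)=\kappa_\alpha. \tag{7}$$
So the Taylor coefficients of $b_\nu$ are weighted homogeneous polynomials in the cumulants. Solving (2) order by order expresses $T_j$ as a polynomial of weight $j$. Its coefficients are finite sums of iterated Riemann integrals of polynomials in $(t,w_t)$, apart from $T_0=w_h$.

For a concatenation, the second piece starts from the tilted law with cumulants $\partial^\alpha K(\lambda^2h,\lambda u_h)$. Substitute these into the expansion of the second piece and compare coefficients of $\lambda^j\kappa^\beta$. This gives the Chen relation. ∎

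**Lemma A.1.** Suppose $\nu$ is supported in the ball of radius $R$, and put $\lambda_*=1/(16R(\|w\|_\infty+\sqrt h))$. The series (2) converges for $|\lambda|<\lambda_*$, and $|T_j|\le2Rh\lambda_*^{1-j}$ for $j\ge1$.

*Proof.* On the complex region $|t|R^2/2+|y|R\le1/4$, the function $b_\nu$ is holomorphic and bounded by $2R$. For $|\lambda|\le\lambda_*$, the resulting bound $|u_t-w_t|\le2Rh|\lambda|$ keeps $(\lambda^2t,\lambda u_t)$ inside this region. Apply Cauchy's estimate to $(u_h-w_h)/\lambda$. ∎

From now on, $n\ge Cd^2$, $\ell=\log n$ and $k_*=\Lambda/\ell$. Note that $c\le k_*\le2\ell^2$.

**Lemma A.2.** We have $p(\lfloor ck_*\rfloor)\le\sqrt n$ and $p(\lceil Ck_*\rceil)\ge n$.

*Proof.* Put $v=(\log\ell)/d$, so that $k_*=\ell e^v/\log(2+1/v)$. For $0<x<1$, let $g(x)=(1-x)^{-d}-1$. The generating function of monomials gives
$$\log p(k)\le k\log(1/x)+\sum_{j\ge1}g(x^j)/j.$$
The function $g$ is convex in $z=x/(1-x)$ and vanishes at zero. Replacing $x$ by $x^j$ divides $z$ by at least $j$. Thus $g(x^j)\le g(x)/j$, and the sum is at most $2g(x)$. Choose $(1-x)^{-d}=\ell/8$. Then $\log(1/x)\le Ce^{-v}\log(2+1/v)$, which proves the first claim.

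For the second claim, count products of $r$ distinct cumulants from a set of size $B$. There are at least $(B/r)^r$ of them.

If $v\ge1/100$, use the indices $\{1,\dots,s\}^d$ with $s=\lceil e^{v+2}\rceil$, and take $r=\lceil\ell/d\rceil\le2\ell/d$. Then $B/r\ge e^d$, so there are at least $e^\ell$ products. Their weight is at most $rds\le Ck_*$.

If $v<1/100$, put $\gamma=\log(1/(2v))$ and $q=\lceil2(\log\ell)/\gamma\rceil\le2\log\ell$. Use the zero-one indices with $q$ ones, so that $B\ge(d/q)^q\ge e^{\gamma q}\ge\ell^2$. Take $r=\lceil2\ell/(\gamma q)\rceil\le\ell$. There are at least $B^{r/2}\ge e^\ell$ products, of weight $qr\le1+4\ell/\gamma\le Ck_*$. ∎

### A.5 Achievability in Theorem 3.2(b)

Part (a) already gives $\log(1/\mathcal E_d(n))\ge\ell/2$. This suffices when $k_*$ is bounded. In particular it covers $n\le(2d)^A$ for any absolute constant $A$.

Suppose $n>(2d)^A$, with $A$ large. Put $k=\lfloor ck_*\rfloor$, $m=\lfloor n^{1/4}\rfloor$, $h=1/m$ and $R=\sqrt d$. Split $[0,1]$ into $m$ equal intervals. Except with probability
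$$2dm\,e^{-\sqrt m/(2d)}\le e^{-n^{1/10}},$$
every increment path has supremum norm at most $h^{1/4}$. On the exceptional event, send a flag and output $y$.

Otherwise $\lambda_*\ge n^{1/20}$ on each interval. By Lemma A.1, the function $\nu\mapsto\sum_{j\le k}T_j$ approximates the solution increment within $4Rhn^{-k/20}$, for every $\nu$ on the ball of radius $R$.

This function lies in a fixed space of dimension at most $dp(k)$ and has supremum norm at most $5R$. By the volume bound for nets in normed spaces, it can be coded to accuracy $Rhn^{-k/20}$ with $Cdp(k)(k+1)\ell$ bits. By Lemma A.2, the total cost is at most $Cdn^{3/4}\ell^3\le n$.

At time $t$, with current estimate $\hat y$, the decoder evaluates the coded function at $\nu=\mu_{t,\hat y}$ and adds the result to $\hat y$. The exact flow is $e$-Lipschitz, so the local errors sum to at most $5eRn^{-k/20}$. The exceptional event contributes less. Hence $\mathcal E_d(n)\le Cn^{-k/20}$. Together with the bound $\ell/2$, this gives $\log(1/\mathcal E_d(n))\ge c\Lambda$. ∎

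By (8) below, the coded functions depend on at most $m(d+1)^{k+2}$ signature coordinates. When $\log\log n\le\sqrt d$, this number is at most $n$ for small $c$. This justifies the middle row of Table 1.

### A.6 Converse in Theorem 3.2(b)

Give the letter $0$ weight two and the letters $1,\dots,d$ weight one. Let $S(w)$ be the signature of $(t,w_t)$ in the tensor algebra with generators $\mathsf e_0,\dots,\mathsf e_d$. Put $V_0=\partial_t+b_\nu\cdot\nabla$ and $V_i=\partial_i$. For Lipschitz $w$, the Chen–Fliess expansion gives the first coordinate of $T_k$ as
$$T_k^1(\nu;1,w)=\sum_{I\text{ of weight }k+1}(V_Iy_1)(0)\,S^I(w)=:\langle G_\nu,S(w)\rangle. \tag{8}$$
By (7), $2^k(V_Iy_1)(0)$ is an integer polynomial of weight $k$ in the cumulants.

**Lemma A.3 (Independent functionals).** Let $k'\ge1$, $k=4k'+2$ and $D\le p(k')$. There are laws $\nu_1,\dots,\nu_D$ on the unit ball such that the functionals
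$$Z_i(w)=(2k^2d)^k\,T_k^1(\nu_i;1,w)$$
are integer combinations of signature coordinates of weight $k+1$ and have linearly independent differentials at some path.

*Proof.* **Brackets.** Put $\mathsf e_\alpha=\operatorname{ad}_{\mathsf e_1}^{\alpha^1}\cdots\operatorname{ad}_{\mathsf e_d}^{\alpha^d}\mathsf e_0$. For $\alpha\ne0$, this corresponds to the vector field $\partial^\alpha b_\nu$. Let $\iota=(1,0,\dots,0)$. To each multiset of nonzero indices $\alpha_1,\dots,\alpha_r$ with $\sum|\alpha_i|\le k'$, associate
$$L=[\mathsf e_{\alpha_1},[\dots,[\mathsf e_{\alpha_r},\mathsf e_{a\iota}]\dots]],\qquad a=k-1-\sum_i(|\alpha_i|+2)>k'.$$
There are $p(k')$ such brackets, each of weight $k+1$.

The number $\langle G_\nu,L\rangle$ is the first component of the corresponding vector field at the origin. In its expansion, $r$ derivatives are distributed among $r+1$ fields. The highest cumulant order is $a+1+r$, and it is reached only when every derivative falls on the last field. The coefficient of $\kappa_{(a+1+r)\iota}$ is $\prod_i\kappa_{\alpha_i+\iota}$, which determines the multiset. By considering the highest order in a linear relation, we see that these $p(k')$ polynomials are linearly independent.

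**Rational laws.** A nonzero polynomial of weight $k$ in the cumulants is a nonzero polynomial of weight $k$ in the moments. Evaluate it at the empirical law of $x_1,\dots,x_k$, and choose a moment monomial $m_{\alpha_1}\cdots m_{\alpha_r}$ with the most factors. The term $x_1^{\alpha_1}\cdots x_r^{\alpha_r}$ arises from no other monomial. We obtain a nonzero polynomial of degree $k$ in the points. It cannot vanish for all choices of $x_j\in\{0,\dots,k\}^d/(kd)$.

We can therefore choose $D$ such empirical laws so that the matrix $(\langle G_{\nu_i},L\rangle)_{i,L}$ has rank $D$. After scaling by $k^2d$, their moments, and hence their cumulants, are integers. This proves the integrality claim.

**A regular path.** Truncate the tensor algebra above weight $k+1$. Let $\mathfrak i$ be the Lie ideal generated by $\mathsf e_1,\dots,\mathsf e_d$ in the Lie algebra generated by all the letters. For a piecewise linear path of any duration, set
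$$E(w)=\operatorname{span}\{S_{0,u}\mathsf e_iS_{0,u}^{-1}:u,\ i\ge1\}\subset\mathfrak i.$$
Concatenation gives $E(w*w')=E(w)+S(w)E(w')S(w)^{-1}$. The span of all the $E(w')$ is thus invariant under conjugation by signatures. Differentiating along straight paths shows that it is invariant under every $\operatorname{ad}_{\mathsf e_j}$, so it equals $\mathfrak i$. A path maximizing $\dim E(w)$ must then have $E(w)=\mathfrak i$. Brownian scaling lets us take its duration to be one.

The derivative of $\langle G,S(w)\rangle$ in direction $v$ is
$$\sum_i\int_0^1\langle G,S_{0,u}\mathsf e_iS_{u,1}\rangle\,dv_u^i.$$
If it vanishes for all $v$, then $\langle G,LS(w)\rangle=0$ for all $L\in\mathfrak i$. Our brackets have top weight, so $LS(w)=L$ for them. By the rank condition, no nontrivial combination of the $G_{\nu_i}$ annihilates them all. ∎

The next lemma uses two published facts.

- The expected Stratonovich signature of time-augmented Brownian motion on $[0,1]$ is $\exp(\mathsf e_0+\frac12\sum_{i\ge1}\mathsf e_i^2)$. This is Fawcett's formula; see Lyons and Victoir (2004).
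- A polynomial $P$ of degree at most $Q$ in a Gaussian vector satisfies $\mathbb P(|P|<\eta^Q\|P\|_2)\le CQ\eta$ (Carbery and Wright, 2001).

We also rotate independent Gaussian copies, a device used for polynomial threshold functions by Kane (2011).

**Lemma A.4 (Incompressibility).** Let $Z=(Z_1,\dots,Z_D)$ be as in Lemma A.3, and put $q=k+1$. Every $D$-bit encoder satisfies
$$\|Z(W)-\mathbb E[Z(W)\mid M]\|_2\ge(CqD)^{-3q}.$$

*Proof.* Take independent Brownian motions $W^0,\dots,W^D$. Put $Q=qD$ and
$$\mathcal D=\det\big(DZ_i(W^0)[W^j]\big)_{i,j=1}^D.$$
This is a polynomial of degree at most $Q$ in the paths, and it is continuous in the supremum norm. It is not identically zero, so $\mathbb E\mathcal D^2>0$ by the full support of Wiener measure.

By the shuffle identity, $\mathcal D^2$ is an integer combination of signature coordinates of $(t,W^0,\dots,W^D)$ of weight $2Q$. Fawcett's formula shows that its expectation is an integer multiple of $1/(2^QQ!)$. Hence $\mathbb E\mathcal D^2\ge(2Q)^{-Q}$. Carbery–Wright now gives
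$$\mathbb P(|\mathcal D|\ge\delta)\ge\tfrac34,\qquad\delta=(CQ)^{-2Q}.$$
Both the signature identity and this inequality pass to Brownian paths by piecewise linear approximation.

Let $a$ be uniform on the sphere $\mathbb S^D$, and put $W(a)=\sum_{j=0}^Da_jW^j$. This is a Brownian motion. By rotation invariance, the Jacobian $\mathcal J(a)$ of $a\mapsto Z(W(a))$ on the sphere has the law of $|\mathcal D|$.

Let $r>2\|Z-\mathbb E[Z\mid M]\|_2$. Let $U$ be the union of the balls of radius $r$ around the at most $2^D$ decoded values. With probability at least $1/2$, both $\mathcal J(a)\ge\delta$ and $Z(W(a))\in U$.

Condition on the $W^j$. By Bézout's theorem, every point has at most $2q^D$ regular preimages on the sphere. Write $\omega_D$ for the volume of the unit ball in $\mathbb R^D$. Since $|\mathbb S^D|\ge2\omega_D$, the area formula gives
$$\frac12\le\frac{2q^D\cdot2^Dr^D\omega_D}{\delta\,|\mathbb S^D|}\le\frac{(2qr)^D}{\delta}.$$
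Solving for $r$ proves the lemma. ∎

**Completing the proof.** Take $D=n$, $k'=\lceil Ck_*\rceil$ and $k=4k'+2$, as permitted by Lemma A.2. Suppose an $n$-bit encoder has worst-case error at most $\varepsilon/\sqrt d$, with $0<\varepsilon\le1$. Write $\|F\|_M=\|F-\mathbb E[F\mid M]\|_2$.

For $\nu$ on the unit ball and real $|\lambda|\le1$, the scaled law belongs to $\mathcal P_d$. So $\|u_1(\lambda)\|_M\le\varepsilon$ in (2). Moreover,
$$\Big|u_1(\lambda)-\sum_{j<2k}\lambda^jT_j\Big|\le2(2|\lambda|/\lambda_*)^{2k}.$$
For $|\lambda|\le\lambda_*/2$, this follows by summing the tail in Lemma A.1. Otherwise, use $|u_1-W_1|\le1$ and bound the finitely many terms by the same lemma. Gaussian moment bounds show that the right side has $L^2$ norm at most $(Cdk)^k\lambda^{2k}$.

Put $\lambda_0=\varepsilon^{1/(2k)}$. The Taylor polynomial then has $\|\cdot\|_M$ at most $(Cdk)^k\varepsilon$ on $[-\lambda_0,\lambda_0]$. By Bernstein's inequality, a polynomial of degree below $2k$ bounded by one on $[-1,1]$ has coefficients at most $(1+\sqrt2)^{2k}$. By duality this also holds for Hilbert-valued polynomials. Therefore
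$$\|T_k\|_M\le(Cdk)^k\varepsilon\lambda_0^{-k}=(Cdk)^k\sqrt\varepsilon.$$
Apply this to $\nu_1,\dots,\nu_n$ and use Lemma A.4:
$$(C(k+1)n)^{-3(k+1)}\le\sqrt n\,(Cd^2k^3)^k\sqrt\varepsilon.$$
Since $d,k\le n$, we get $\varepsilon/\sqrt d\ge n^{-Ck}\ge e^{-C\Lambda}$. ∎

### A.7 Proof of Theorem 3.5

Let $[x_0,x_1]$ be an edge, exposed by a vector $\theta$. Let $\mu'$ be $\mu$ conditioned on its two endpoints. As $r\to\infty$, $b_\mu(t,y+r\theta)\to b_{\mu'}(t,y)$ locally uniformly. Thus
$$\Psi^\mu(y+r\theta,W)-r\theta\to\Psi^{\mu'}(y,W),$$
and the flow for $\mu$ determines the flow for $\mu'$.

Put $v=x_1-x_0$ and $U_t=\langle v,W_t\rangle$. Under $\mu'$, the posterior log-odds $z_t$ are a known affine function of $(t,Y_t)$. They solve
$$dz=\tfrac{|v|^2}2\tanh(z/2)\,dt+dU.$$
The map $z_0\mapsto z_1$ determines $U_1$, because $z_1-z_0\to|v|^2/2+U_1$ as $z_0\to\infty$. In the time $\tau=|v|^2t/2$, the variable $\zeta=i\pi-(z-U)$ satisfies
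$$\partial_\tau\zeta=\coth\frac{\zeta-U}2,$$
and $U$ is $\sqrt2$ times a standard Brownian motion.

This is dipolar $\mathrm{SLE}_2$ in the strip $0<\operatorname{Im}\zeta<\pi$ (Bauer et al., 2005). Almost surely, its hull at each finite time is a simple arc that meets the boundary only at its starting point (Rohde and Schramm, 2005; Schramm and Wilson, 2005). The Loewner map sends the complement of this arc conformally onto the strip.

We know the terminal Loewner map on the upper boundary. Its inverse is therefore determined throughout the strip by analytic continuation, and so is the arc. The initial subarcs, parametrized by capacity, determine the driving function $U$.

The edge directions span $\mathbb R^d$. Hence $W\mapsto\Psi^\mu(\cdot,W)$ is injective on a Borel set of full measure. Its inverse there is measurable by the Lusin–Souslin theorem. ∎

## B Discussions

### B.1 Limitations

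The rates are worst-case statements for the exact denoiser, on a unit interval of signal-to-noise time and under the bounds of Definition 3.1. They do not cover the singular limit of zero noise. The Legendre coefficients are taken in this time variable.

Theorem 3.2(b) is sharp only up to constants in the exponent, and it concerns encoders that do not depend on the data. An encoder tailored to one low-dimensional model may do better.

We measure information rather than computation. In particular, we give no efficient sampler for the multi-index signature, and the recovery in Theorem 3.5 comes with no stability estimate.
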